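\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\VCdim}{VCdim}
\DeclareMathOperator{\pdim}{Pdim}

\begin{document}
\title{Elementary proofs of the nearly-tight VC-dimension bounds\\ for piecewise linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartlett, Harvey, Liaw and Mehrabian showed that ReLU networks with $W$ parameters and $L$ layers have VC-dimension $O(WL\log W)$, and that $\Omega(WL\log(W/L))$ is attained. We give short, self-contained proofs of both results. For the lower bound, their bit extraction circuit is replaced by a triangle wave applied to one linear form. For the upper bound, we remove the dependence on Warren's theorem, and with it on algebraic geometry and topology: sign patterns are counted by minimizing a squared hinge loss and comparing the dimensions of two vector spaces. The upper bound is obtained in its full form, for piecewise polynomial activation functions and in terms of the effective depth, with no loss in the constants.
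\end{abstract}

\noindent\textbf{Keywords:} VC-dimension, pseudodimension, neural networks, sign patterns of polynomials

\section{Introduction}

The number of examples needed to learn with a given neural network architecture, in the worst case over distributions, is governed by its VC-dimension. For the piecewise linear activation functions used in practice, \citet*{BHLM} determined how large this quantity can be as a function of size and depth, except for a logarithmic factor when the depth is nearly as large as the size. This paper shows that their upper and lower bounds need only calculus and linear algebra.

Throughout, $\sgn(z)$ is $1$ if $z>0$ and $0$ otherwise, and $\cF$ is a class of functions from a set $\calX$ to $\R$.

\begin{definition}[growth function, VC-dimension]
The \emph{growth function} $\Pi_{\sgn(\cF)}(m)$ is the maximum, over $x_1,\dots,x_m\in\calX$, of the number of vectors $(\sgn f(x_j))_{j\le m}$ with $f\in\cF$. The points are \emph{shattered} if all $2^m$ vectors occur, and $\VCdim(\cF)$ is the supremum of the sizes of shattered sets.
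\end{definition}

\begin{definition}[pseudodimension]
$\pdim(\cF)$ is the supremum of those $m$ for which, for some $x_1,\dots,x_m\in\calX$ and $y_1,\dots,y_m\in\R$, the vector $(\sgn(f(x_j)-y_j))_{j\le m}$ takes all $2^m$ values as $f$ ranges over $\cF$.
\end{definition}

Taking $y_j=0$ shows that $\VCdim(\cF)\le\pdim(\cF)$. Our conventions for networks are in Section~\ref{sec:notation}.

\subsection{Our results}

We reprove the two main theorems of \citet{BHLM}. The first is their lower bound, with an explicit constant.

\begin{theorem}[Main lower bound]\label{thm:lower}
For all integers $L\ge3$ and $W\ge16L$, some ReLU network with at most $L$ layers and at most $W$ parameters has VC-dimension at least $WL\log_2(W/L)/16$.
\end{theorem}

Section~\ref{sec:lower} has the proof. The original network selects a stored number, decodes all its bits in blocks by means of approximate indicator functions and remainders, and then uses a second group of inputs to select one bit. Ours decodes nothing. The direction of the input selects the stored number, the length of the input selects the bit, and a fixed triangle wave reads it.

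The second is their upper bound.

\begin{theorem}[Main upper bound]\label{thm:upper}
Let $\cF$ be the class computed by a network with $W$ parameters and $U$ units in $L$ layers, with $k_i$ units in layer $i$. Assume that each hidden unit has a piecewise polynomial activation function of degree at most $d$ with at most $p+1$ pieces, where $p\ge1$. Let $W_i$ count the parameters of layer $i$ if $d=0$, and the parameters of layers $1,\dots,i$ if $d>0$. Put
\[
\bar L\coloneqq\frac1W\sum_{i=1}^LW_i,\qquad D_i\coloneqq1+(i-1)d^{i-1},\qquad R\coloneqq\sum_{i=1}^Lk_iD_i .
\]
Then for $m\ge\bar LW$,
\begin{equation}\label{eq:growth}
\Pi_{\sgn(\cF)}(m)\le\prod_{i=1}^L\left(\frac{2emk_ipD_i}{W_i}\right)^{W_i}\le(2empD_L)^{\bar LW},
\end{equation}
and
\begin{equation}\label{eq:vc}
\VCdim(\cF)\le\pdim(\cF)\le\bar LW\log_2\bigl(4epR\log_2(2epR)\bigr).
\end{equation}
\end{theorem}

\begin{remark}
Let $U\ge2$. If $d=0$, then $\bar L=1$ and $R=U$, so \eqref{eq:vc} is $O(W\log(pU))$. If $d\ge1$, then $R\le U^2d^{L-1}$, so it is $O(\bar LW\log(pU)+\bar LLW\log d)$. For ReLU networks $p=d=1$, and since $\bar L\le L$ and $U\le W$ we get $O(WL\log W)$. The original statement is marginally weaker: it has an extra factor $2^L$ in the product in \eqref{eq:growth} and an extra summand $L$ in \eqref{eq:vc}.
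\end{remark}

Section~\ref{sec:upper} has the proof. The original argument has two parts. The easy part is an induction over layers, going back to \citet*{BMM98}, and we keep it. The hard part is a version of the bound of \citet{W68} on the number of sign patterns of real polynomials, which is quoted without proof. Its standard proof \citep[Chapters~7 and~8]{AB99} uses Sard's theorem to make the zero sets intersect regularly, a topological induction to bound the components of their complement by the components of their intersections, and B\'ezout's theorem to count the latter. Lemmas~\ref{lem:signs} and~\ref{lem:roots} replace all of this by about a page, in which no connected components, manifolds or complex points appear.

\subsection{Related Work}

Storing many labels in the digits of one weight is the basis of the lower bounds of \citet{KS97}, \citet{BMM98} and \citet{BHLM}. Our construction is modelled on the example of Levin and Denker, in which the functions $x\mapsto\sin(ax)$ shatter a geometric progression \citep[see][]{V95}. That composing ReLU layers multiplies the frequencies of triangle waves is due to \citet{MPCB14} and \citet{T16}. \citet{SYZ22} use such waves to read the digits of a parameter, for the purpose of function approximation. What we add is the observation that a triangle wave alone already gives the bound of Theorem~\ref{thm:lower}.

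The other proofs of Theorem~\ref{thm:upper} and its variants that we know of all rest on Warren's theorem; recent examples are \citet{Y24} and \citet{Z26}. For \emph{zero} patterns of polynomials, \citet{RBG01} found a proof by linear algebra. As \citet{BPR09} point out in reviewing the known bounds, that method does not handle signs.

Our count of sign patterns borrows several devices. Perturbing the constant terms is standard \citep[see][]{GJ95,AB99}. Counting the critical points of a sum of squares goes back at least to \citet{M64}. Adding even powers of the variables, so that the critical equations can be used to reduce monomials, is familiar from algorithmic real algebraic geometry \citep[Chapter~12]{BPR06}. The matrix in Lemma~\ref{lem:roots} is Macaulay's, perturbed as in \citet{C90}. The step that we have not seen elsewhere is to encode a sign pattern by the minimizer of a loss function together with the few mistakes that this minimizer makes. It is in the spirit of sample compression \citep{LW86}, and it is what makes topology unnecessary.

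\subsection{Notation}\label{sec:notation}

A network is a directed acyclic graph whose nodes are arranged in layers $0,1,\dots,L$, each edge leading to a later layer (not necessarily the next). Layer $0$ holds the coordinates of the input. The other nodes are the \emph{units}. Layer $L$ consists of one \emph{output} unit, and the remaining units are \emph{hidden}. The parameters of a unit are its bias and the weights on its incoming edges. Its \emph{net input} is its bias plus the weighted sum of the values of its predecessors. The value of a hidden unit is its activation function applied to its net input, and the value of the output unit is the net input itself. Letting the $W$ parameters range over $\R^W$ gives the class computed by the network.

An activation function is piecewise polynomial if $\R$ can be partitioned into finitely many intervals, its \emph{pieces}, on each of which it is a polynomial. In a ReLU network every hidden unit uses $\sigma(z)\coloneqq\max\{0,z\}$. We write $[n]$ for $\{1,\dots,n\}$ and $e_1,\dots,e_n$ for the standard basis of $\R^n$.

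\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Theorem~\ref{thm:lower} comes from the following family of networks.

\begin{theorem}\label{thm:wave}
For all integers $n,k\ge1$ and $b\ge2$, some ReLU network with $2k+1$ layers, $1+k(b+1)$ units and $n+1+k(3b+1)$ parameters has VC-dimension at least $nk\log_2b$.
\end{theorem}

Indeed, take $n=\lceil W/2\rceil$, $k=\lfloor(L-1)/2\rfloor\ge L/4$ and $b=\lceil\sqrt{W/L}\,\rceil$. Since $W/L\ge16$, we have $3b+1\le W/L$, and so $k(3b+1)\le W/2-8$. Thus the network has at most $W$ parameters and at most $L$ layers, and $nk\log_2b\ge WL\log_2(W/L)/16$.

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
Let $\Lambda(z)\in[0,1]$ be the distance from $z$ to the nearest even integer. This function is even and has period $2$, and $\Lambda(z)\equiv\pm z\pmod 2$. Hence $\Lambda(b\Lambda(z))=\Lambda(bz)$. For $z\in[0,1]$, comparing slopes gives
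\[
\Lambda(bz)=\sigma(bz)+2\sum_{h=1}^{b-1}(-1)^h\sigma(bz-h).
\]
So $z\mapsto\Lambda(bz)$ is computed on $[0,1]$ by a block of two layers, with $b+1$ units and $3b+1$ parameters. (The sum is nonnegative, so the last ReLU leaves it unchanged.) Follow the unit $\sigma(a^\top x)$, where $a,x\in\R^n$, by $k$ such blocks in series, and make the last unit the output, with bias $-1/2$. This network has the stated size, and whenever $a^\top x\in[0,1]$ it outputs
\[
\Lambda(b^ka^\top x)-1/2 .
\]

Let $m=\lfloor k\log_2b\rfloor$, and consider the $n(m+1)$ points $2^ib^{-k}e_j$ with $0\le i\le m$ and $j\in[n]$. If $a\in(0,1)^n$, the output at $2^ib^{-k}e_j$ is $\Lambda(2^ia_j)-1/2$. To shatter these points it therefore suffices to find, for each bit string $s_0,\dots,s_m$, a number $\alpha\in(0,1)$ with
\[
\sgn\bigl(\Lambda(2^i\alpha)-1/2\bigr)=s_i\qquad(0\le i\le m).
\]
We use induction on the length of the string, the empty string being trivial. Suppose $\beta\in(0,1)$ works for $s_1,\dots,s_m$. Put $\alpha=\beta/2$ if $s_0=0$, and $\alpha=1-\beta/2$ if $s_0=1$. Then $\Lambda(\alpha)=\alpha$ is on the required side of $1/2$. Also $2\alpha\equiv\pm\beta\pmod2$, so $\Lambda(2^i\alpha)=\Lambda(2^{i-1}\beta)$ for $i\ge1$.
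\end{proof}

\begin{remark}
The set shattered by \citet{BHLM} consists of Boolean vectors. Their theorem does not ask for this, and our set does not have this property.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

A \emph{sign pattern} of functions $g_1,\dots,g_m\colon\R^n\to\R$ is a vector $(\sgn g_i(a))_{i\le m}$ with $a\in\R^n$. We first bound the number of sign patterns of polynomials, and then apply the bound once for each layer. The only algebra needed is the following.

\begin{lemma}\label{lem:roots}
Let $h_1,\dots,h_n$ be polynomials on $\R^n$ of degree at most $N$, where $N\ge1$. For all but finitely many $t\in\R$, the system
\[
a_j^N+t\,h_j(a)=0\qquad(j\in[n])
\]
has at most $N^n$ solutions $a\in\R^n$.
\end{lemma}

\begin{proof}
Call a monomial \emph{reduced} if all its exponents are less than $N$; there are $M\coloneqq N^n$ of these. Let $V$ be the space of polynomials of degree at most $M$. Define a linear map $A\colon V\to V$ on monomials $\mu$ as follows. If $\mu$ is reduced, let $A\mu=0$. Otherwise fix a factorization $\mu=a_j^N\nu$ and let $A\mu=h_j\nu$; this does not raise the degree.

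The polynomial $\det(I+tA)$ equals $1$ at $t=0$, so for all but finitely many $t$ the polynomials $(I+tA)\mu$ span $V$. Each of them is either a reduced monomial or of the form $(a_j^N+th_j)\nu$, which vanishes on the solution set $Z$. Hence the restrictions to $Z$ of the members of $V$ form a space of dimension at most $M$. But given $M+1$ distinct points, each has a product of $M$ affine functions that is nonzero there and zero at the others. If the points were in $Z$, these $M+1$ members of $V$ would be linearly independent on $Z$. So $|Z|\le M$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $g_1,\dots,g_m$ be polynomials on $\R^n$ of degree at most $D$, where $D\ge1$ and $m\ge n\ge1$. The number of their sign patterns is at most
\[
(2D-1)^n\sum_{j=0}^n\binom mj\le\left(\frac{2emD}{n}\right)^n .
\]
\end{lemma}

\begin{proof}
For each sign pattern fix a \emph{witness}, that is, a point where it occurs. Let $\Phi(a)\coloneqq\sum_ja_j^{2D}$, and choose $c$ so that the compact set $B\coloneqq\{a:\Phi(a)\le c\}$ contains all the witnesses.

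We may assume that no $n+1$ of the $g_i$ have a common zero. Indeed, replacing each $g_i$ by $g_i-\delta_i$, with $\delta_i>0$ small, changes no sign at any witness. If $n+1$ of the new polynomials have a common zero, then the corresponding vector of $\delta_i$'s lies in the image of a fixed polynomial map $\R^n\to\R^{n+1}$. Such an image has measure zero, because the image of each cube is covered by $O(\eps^{-n})$ balls of radius $\eps$. So almost every small positive $\delta$ will do.

For $J\subseteq[m]$ let $Q_J\coloneqq\sum_{i\in J}g_i^2$. Fix $t>0$ so large that for every $J$:
\begin{enumerate}
\item[(i)] if $|J|>n$, then $tQ_J>c$ on $B$;
\item[(ii)] $\Phi+tQ_J$ has at most $(2D-1)^n$ critical points.
\end{enumerate}
We can achieve (i) because such a $Q_J$ has a positive minimum on $B$. We can achieve (ii) by Lemma~\ref{lem:roots}, applied with $N=2D-1$ and $h_j=\frac1{2D}\,\partial Q_J/\partial a_j$.

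Now let $s$ be a sign pattern. Define the set of \emph{mistakes} and the \emph{loss} at a point $a$ by
\[
J_s(a)\coloneqq\{i:\sgn g_i(a)\ne s_i\},\qquad
E_s(a)\coloneqq\Phi(a)+t\sum_{i=1}^m\sigma\bigl((1-2s_i)g_i(a)\bigr)^2 .
\]
The function $\sigma(z)^2$ is differentiable, with derivative $2\sigma(z)$. So at any point $a$, the $i$th summand has the same value and gradient as $g_i^2$ if $i\in J_s(a)$, and has value and gradient zero otherwise.

Since $E_s$ is continuous and $E_s\ge\Phi$, it attains its minimum over $\R^n$ at some point $a^*$. Put $J\coloneqq J_s(a^*)$. The witness of $s$ makes no mistakes, so its loss is at most $c$. Therefore
\[
\Phi(a^*)+tQ_J(a^*)=E_s(a^*)\le c,\qquad \nabla(\Phi+tQ_J)(a^*)=\nabla E_s(a^*)=0 .
\]
The first relation gives $a^*\in B$, and then $|J|\le n$ by (i). The second, with (ii), leaves at most $(2D-1)^n$ possibilities for $a^*$ once $J$ is given. Finally, the pair $(J,a^*)$ determines $s$: take the signs of the $g_i$ at $a^*$ and flip those in $J$. This proves the first bound, and the second is the usual estimate $\sum_{j\le n}\binom mj\le(em/n)^n$.
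\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $w\coloneqq\bar LW=\sum_iW_i$ and $m\ge w$. Fix inputs $x_1,\dots,x_m$ and thresholds $y_1,\dots,y_m$. If $z$ is the net input of a hidden unit on $x_j$, then the piece containing $z$ is determined by the signs of at most $p$ \emph{tests}, one for each boundary $\tau$ between consecutive pieces. The test is $z-\tau$ if $\tau$ belongs to the piece on the left, and $\tau-z$ otherwise. For the output unit we use the single test $z-y_j$. Thus layer $i$ has at most $mk_ip$ tests, each a function of the parameters. Let $K_i$ be the number of sign patterns of all the tests in layers $1,\dots,i$, with $K_0=1$.

Fix one of the $K_{i-1}$ patterns, and let $S\subseteq\R^W$ be the set where it occurs. On $S$, each unit before layer $i$ applies a fixed polynomial to its net input on $x_j$. By induction on $\ell\le i$, each net input in layer $\ell$ then agrees on $S$ with a polynomial of degree at most $D_\ell$ in the parameters counted by $W_\ell$. Here we use that $D_1=1$, that $D_\ell$ is nondecreasing, that $1+dD_\ell\le D_{\ell+1}$, and that for $d=0$ the values of earlier units are constant on $S$. Applying Lemma~\ref{lem:signs} to the tests of layer $i$ (repeating some, if there are fewer than $mk_ip$) gives
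\[
K_i\le K_{i-1}\left(\frac{2emk_ipD_i}{W_i}\right)^{W_i}.
\]
So $K_L$ is at most the product in \eqref{eq:growth}. Taking all $y_j=0$ proves the first inequality there, and the second follows from $k_i\le W_i$ and $D_i\le D_L$.

For \eqref{eq:vc}, let $r\coloneqq2epR\ge4$; the bound to be proved is $w\log_2(2r\log_2r)$. This exceeds $w$, so we need only consider $m\ge w$. If the output tests have all $2^m$ sign patterns, then the AM--GM inequality with weights $W_i/w$ gives
\[
2^m\le K_L\le\prod_{i=1}^L\left(\frac{2emk_ipD_i}{W_i}\right)^{W_i}\le\left(\frac{rm}{w}\right)^w .
\]
That is, $u\coloneqq m/w$ satisfies $2^u\le ru$. Either $u<4$, or $u\le2^{u/2}$ and hence $2^{u/2}\le r$. In both cases $u\le2\log_2r$. Thus $2^u\le ru\le2r\log_2r$, as required.
\end{proof}

\begin{remark}
Lemma~\ref{lem:signs} also makes elementary the argument of \citet{BHLM} for their bound in terms of $W$ and $U$. Choosing a piece for each hidden unit, in all possible ways, turns the tests for one input into at most $pU(p+1)^U$ polynomials of degree at most $D_L$ in the $W$ parameters. Their signs determine, layer by layer, which choice is the true one, and so they determine the sign of the output. If $m\ge W$ points are shattered, it follows that $2^m\le(rm/W)^W$ with $r=2epU(p+1)^UD_L$. As above, $m\le2W\log_2r=O\bigl(WU\log((p+1)(d+1))\bigr)$. For ReLU networks, Theorem~\ref{thm:wave} with $b=2$ and $n\ge k$ gives the matching bound $\Omega(WU)$.
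\end{remark}

\end{document}
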